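# Kernel Machines and Decision Trees: The Optimal Margin for Given Size and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the margin with which a kernel machine can separate the decision trees with $s$ leaves and depth $d$. For $n\ge d^2$ variables, its logarithm is found up to a power of $\log n$, for all $s\le 2^d$. If $s=d^a$, the margin is $2^{-\tilde\Theta(d^{\gamma(a)})}$, where $\gamma$ is an explicit staircase with plateaus at $1/3,\,3/7,\,7/15,\dots$. For every $a>1$ this improves on the exponent $\min\{a/3,1/2\}$ given by earlier constructions. One Gaussian kernel attains the bound for all $s$ and $d$, and no kernel does better. As a consequence, the kernel perceptron gives stronger certificates that no small tree fits a data set.

## 1 Introduction

If a small decision tree explains a data set, then a suitable kernel separates the data with a large margin. Kowalczyk, Smola and Williamson [9] made this link between margin, number of leaves and depth precise, and used it to read lower bounds on trees off a run of the perceptron. They represent a tree exactly, with one monomial per leaf. For depth $d$ on $n$ variables the margin guaranteed in this way is at most $\binom nd^{-1/2}$, whatever weights are given to the monomials.

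Two constructions of Klivans and Servedio do better. Approximating every leaf by a Chebyshev polynomial gives margin $2^{-\tilde O(\sqrt d)}$ [7]. Writing a tree with $s$ leaves as a decision list [2] and cutting the list into blocks gives $2^{-\tilde O(s^{1/3})}$ [8]; see [13] for sharper logarithms. In the other direction, some decision lists force margin $2^{-\Omega(\min\{s,d\}^{1/3})}$ for every kernel [1, 4]. To our knowledge these are the best bounds in terms of $s$ and $d$. They leave the range between $d^{1/3}$ and $\min\{s^{1/3},\sqrt d\}$ open whenever $s$ exceeds $d$.

We close this gap by improving both sides. If $d^{J-1}<s\le d^J$, the correct quantity is

$$h_*(s,d)=\max\Big\{\,d^{\frac{2^{J-1}-1}{2^{J}-1}},\ \ \big(s\,d^{\,2^J-J-1}\big)^{\frac1{2^{J+1}-1}}\Big\}.\tag{1}$$

The optimal margin is $2^{-\tilde\Theta(h_*\sqrt{\log s})}$ for $n\ge d^2$, where the tilde hides powers of $\log n$. For example, trees with $d^{3/2}$ leaves have exponent $d^{5/14}$ in place of $d^{1/2}$.

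Section 2 constructs polynomials for trees, and trees for which these polynomials are optimal. Section 3 turns both constructions into statements about kernels and proves the main result, Theorem 8. Section 4 applies it to the perceptron test. Section 5 compares the bounds and describes their scope.

## 2 Polynomial Representation of Decision Trees

Let $\mathbf B=\{0,1\}$. Logarithms are to base 2, and all implied constants are absolute. A literal is $x_i$ or $1-x_i$. For integers $s,d\ge2$, let $\mathrm{DT}(s,d)$ be the set of functions $\mathbf B^n\to\{\pm1\}$ computed by ordinary decision trees with at most $s$ leaves and depth at most $d$. A polynomial $p$ *represents $f$ with range $\Gamma$* if

$$\Gamma^{-1}\le f(\mathbf x)p(\mathbf x)\le1\qquad\text{for all }\mathbf x\in\mathbf B^n .$$

Put $J=\lceil\log s/\log d\rceil$ and $\Lambda=\log(sd)$. For a real parameter $1\le h\le\sqrt d$, which plays the role of the degree, define

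$$\beta=\frac d{h^2},\qquad A_r=\beta^{2^r-1},\qquad V(\sigma)=\max_{0\le r\le J}A_r\min\Big\{1,\frac{\sigma}{d^r}\Big\},\qquad w=V(s).\tag{2}$$

The function $V$ is nondecreasing and at least 1 on $[1,s]$. The $r$-th term of $V(s)$ is at most $h$ exactly when $h^{2^{r+1}-1}\ge d^{2^r-1}\min\{1,s/d^r\}$. Hence $w\le h$ if and only if $h\ge h_*$, with equality at $h=h_*$. Also $1\le h_*\le\sqrt d$.

We use one result from approximation theory.

**Fact 1 ([3]; see also [16])** *There are constants $c_0,C_0>0$ with the following property. For $2^{-b}\le\eta\le1/3$, the least degree of a polynomial within $\eta$ of the OR function on $\mathbf B^b$ lies between $c_0\sqrt{b\log(1/\eta)}$ and $C_0\sqrt{b\log(1/\eta)}$.*

Fix an integer $C_1>\max\{1,2/c_0^2\}$.

**Lemma 2**

*(a) For $b\ge1$ and $0<\eta\le1/2$ there is a polynomial $\varphi$ on $\mathbf B^b$ of degree $O(\sqrt{b\log(1/\eta)})$ with $\varphi(0)=1$ and $|\varphi(\mathbf z)|\le\eta$ for all $\mathbf z\ne0$.*

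*Now let $q\ge1$, and let $p$ be a polynomial of degree at most $q$ on $\mathbf B^b$ with $p(0)\neq0$.*

*(b) If $4\le E\le q$ and $b\ge C_1q^2/E$, then $|p(\mathbf z)|\ge2^{-E/2}|p(0)|$ for some $\mathbf z\ne0$.*

*(c) If $b\ge C_1q^2$ and $p(\mathbf z)p(0)<0$ for all $\mathbf z\neq0$, then $|p(\mathbf z)|\ge2|p(0)|$ for some $\mathbf z\ne0$.*

**Proof** (a) If $\eta/2<2^{-b}$, take $\prod_i(1-z_i)$. Otherwise let $\pi$ approximate OR within $\eta/2$ and take $(1-\pi)/(1-\pi(0))$.

(b) If the claim fails, $1-p/p(0)$ approximates OR within $2^{-E/2}\in[2^{-b},1/4]$. Its degree is at most $q<c_0\sqrt{bE/2}$, contradicting Fact 1.

(c) If the claim fails, $1-\frac14(1+p/p(0))^2$ approximates OR within $1/4$. Its degree is at most $2q<c_0\sqrt{2b}$, again contradicting Fact 1. ■

**Lists of subtrees** The next lemma joins the representations of the subtrees that hang from a path. Geometrically weighted blocks come from [8]. Here we run one system of blocks for each scale of range, all at the same time. The largest range is then paid only once, and the remaining cost is a sum of squares.

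**Lemma 3** *Let $m\ge2$, $2^\Lambda\ge2m$ and $K\ge1$. Let $\ell_1,\dots,\ell_{m-1}$ be literals and $\ell_m\equiv1$. Suppose $f(\mathbf x)=f_i(\mathbf x)$, where $i$ is the least index with $\ell_i(\mathbf x)=1$. Suppose each $f_i$ is represented by a polynomial $p_i$ of degree at most $D$ with range $2^{\Lambda u_i}$, where $1\le u_i\le K$. Then $f$ is represented by a polynomial of degree $D+O(\sqrt{K\Lambda}\log(2K))$ with range $2^{\Lambda u}$, where*

$$u=\max_iu_i+1+\frac8K\sum_iu_i^2 .\tag{3}$$

**Proof** Give index $i$ the *class* $c\in\{0,\dots,\lceil\log K\rceil\}$ for which $2^{c-1}<u_i\le2^c$. Let $m_c$ be the number of indices of class $c$, and set

$$b_c=\lceil K/2^c\rceil,\qquad\eta_c=2^{-2^{c+1}\Lambda}.$$

Let $\varphi_c$ be the polynomial of Lemma 2(a) for $b_c$ and $\eta_c$. Since $b_c2^c\le3K$, its degree is $O(\sqrt{K\Lambda})$.

Fix $j$ and $c$. Cut the indices of class $c$ that are smaller than $j$, in increasing order, into $t_c(j)$ complete blocks of size $b_c$ and a remainder $I_c(j)$ of fewer than $b_c$ indices. Define

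$$\delta_j=\prod_c\eta_c^{\,t_c(j)}\,\varphi_c\big((\ell_i)_{i\in I_c(j)}\big),\qquad p=\frac23\sum_{j=1}^m\ell_j\,\delta_j\,p_j ,$$

where the unused arguments of $\varphi_c$ are zero. The degree of $p$ is as claimed.

Fix $\mathbf x$ and let $i$ be the least index with $\ell_i(\mathbf x)=1$. The terms with $j<i$ vanish, and

$$\delta_i(\mathbf x)=\tau:=\prod_c\eta_c^{\,t_c(i)}\le1 .$$

So the $i$-th term of the sum has sign $f(\mathbf x)$ and magnitude in $[\tau2^{-\Lambda u_i},1]$.

Now let $j>i$. Then $t_c(j)\ge t_c(i)$ and $|\varphi_c|\le1$ for every $c$. For the class $c$ of $i$ there are two cases. Either $t_c(j)>t_c(i)$, or $i\in I_c(j)$, and then $\varphi_c$ is evaluated at a nonzero point. In both cases

$$|\delta_j(\mathbf x)|\le\eta_c\tau\le2^{-\Lambda}\,\tau2^{-\Lambda u_i}.$$

As $m2^{-\Lambda}\le1/2$, the later terms together have at most half the magnitude of the $i$-th term. Therefore $\frac13\tau2^{-\Lambda u_i}\le f(\mathbf x)p(\mathbf x)\le1$.

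Finally, $3\le2^\Lambda$, and $t_c(i)\le m_c2^c/K$ gives

$$\log\frac1\tau\le\frac{2\Lambda}K\sum_cm_c4^c\le\frac{8\Lambda}K\sum_ju_j^2 .\qquad■$$

**Theorem 4** *Let $h_*\le h\le\sqrt d$. Every $f\in\mathrm{DT}(s,d)$ is represented by a polynomial of degree $O(h\Lambda^4)$ with range $2^{2\Lambda^2w}$.*

**Proof** Put $K=96\Lambda^3h^2$, and let $\Delta=O(h\Lambda^3)$ be the increase in degree in Lemma 3. Set

$$u(\sigma)=2(1+\log\sigma)V(\sigma).$$

For $1\le\sigma\le s$ we have $1\le u(\sigma)\le2\Lambda w\le2\Lambda h\le K$. We show by induction that a subtree with $\sigma$ leaves is represented with degree at most $\Delta\log\sigma$ and range $2^{\Lambda u(\sigma)}$. The theorem follows.

A single leaf is represented by a constant. For $\sigma\ge2$, walk from the root to a leaf, always entering a child with the most leaves. This writes the subtree as a list in the sense of Lemma 3. The $f_i$ are the subtrees hanging from the path, together with the final leaf. Their number satisfies $m\le\min\{2d,s\}$, and their sizes satisfy $\sigma_i\le\sigma/2$ and $\sum_i\sigma_i=\sigma$.

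Since $\sigma_i\le d^J$,

$$V(\sigma_i)^2\le\sum_{r=0}^{J-1}A_r^2\min\Big\{1,\frac{\sigma_i}{d^r}\Big\}+\Big(\frac{A_J\sigma_i}{d^J}\Big)^2 .$$

We sum this over $i$. For $r<J$ we use

$$\sum_i\min\Big\{1,\frac{\sigma_i}{d^r}\Big\}\le2d\min\Big\{1,\frac\sigma{d^{r+1}}\Big\}\qquad\text{and}\qquad dA_r^2=h^2A_{r+1}.$$

So each such $r$ contributes at most $2h^2V(\sigma)$. The last term contributes at most $(A_J\sigma/d^J)^2\le V(\sigma)^2\le hV(\sigma)$. As $J\le\Lambda$, we obtain

$$\sum_iV(\sigma_i)^2\le3\Lambda h^2V(\sigma).$$

Apply Lemma 3 with $u_i=u(\sigma_i)$. We have $\max_iu_i\le2V(\sigma)\log\sigma$ and

$$\frac8K\sum_iu_i^2\le\frac{32\Lambda^2}K\cdot3\Lambda h^2V(\sigma)=V(\sigma).$$

Thus (3) is at most $2V(\sigma)\log\sigma+1+V(\sigma)\le u(\sigma)$. The degree is at most $\Delta(\log\sigma-1)+\Delta$. ■

**Hard trees** The squares in (3) are necessary. Say that $f$ has *gain $G$ at degree $q$* if every polynomial $p$ of degree at most $q$ with $fp>0$ on the cube satisfies $\max|p|\ge2^G|p(0)|$.

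The first level of the construction below is Beigel's [1]. Bun and Thaler [5] iterate such arguments for decision lists of conjunctions, a richer class than small trees. In our construction the gain of one level is used to shorten the blocks of the next, so the gain is squared at each level.

**Theorem 5** *Let $1\le h\le\sqrt d$, $q=\lfloor h/\sqrt{32C_1}\rfloor$ and $G=\min\{w,q\}$. If $G>1$, then some tree with at most $s$ leaves and depth at most $d$, on $N\le5^Jh^3/2$ variables, has gain $G$ at degree $q$.*

**Proof** Let $r$ attain the maximum in $w=V(s)$. Since $w>1$, we have $r\ge1$. For $i\ge1$ put $E_i=2^{i+1}A_i$. This sequence is increasing, and

$$E_1=4\beta\ge4,\qquad E_i=2^{1-i}\beta E_{i-1}^2 .$$

Let $j$ be the least index with $E_j\ge G$. Then $j\le r$, because $E_r\ge w$. Put $G_i=\min\{G,E_i\}$. We build trees $F_1,\dots,F_j$ such that $F_i$ has gain $G_i$.

Each $F_i$ has a *spine* that queries $m_i$ blocks of $b_i$ distinct variables, in order, and is left at the first variable equal to 1.

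*The first level.* Take $m_1=\lceil G_1\rceil\le2G_1$ and $b_1=C_1q^2$. Leaving the spine in block $a$ gives the label $(-1)^a$. Reaching its end gives $(-1)^{m_1+1}$.

Let $F_1p>0$. Start at the input 0 and treat the blocks in the order $a=m_1,\dots,1$. When block $a$ is treated, blocks $1,\dots,a$ are still zero, and every nonzero assignment to block $a$ changes the sign of $F_1$. By Lemma 2(c), one such assignment at least doubles $|p|$. So $F_1$ has gain $G_1$.

*Higher levels.* Let $2\le i\le j$ and $E=E_{i-1}=G_{i-1}$. Then $4\le E<G_i\le q$. Take

$$m_i=\lceil2G_i/E\rceil\le3G_i/E,\qquad b_i=\lceil C_1q^2/E\rceil\le2C_1q^2/E .$$

Give each block its own fresh set of *inner* variables. Every exit from that block leads to a copy of $F_{i-1}$ on those inner variables. The end of the spine is a leaf with an arbitrary label.

Let $F_ip>0$. Again start at 0 and treat the blocks from last to first. By Lemma 2(b), some nonzero assignment to the current block retains at least the fraction $2^{-E/2}$ of $|p|$. All earlier blocks are zero. So, as a function of the inner variables of the current block, $F_i$ now equals $F_{i-1}$. These variables are still zero, and some assignment to them multiplies $|p|$ by at least $2^E$. Hence $F_i$ has gain $m_iE/2\ge G_i$.

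*Depth and size.* Let $L_i=m_ib_i$ be the length of the spine. Using $C_1q^2\le h^2/32$ and $\beta h^2=d$,

$$L_1\le\frac{G_1h^2}{16}=\frac d4\cdot\frac{G_1}{E_1},\qquad L_i\le\frac{6C_1q^2G_i}{E_{i-1}^2}\le\frac d{2^{i+1}}\cdot\frac{G_i}{E_i}\quad(i\ge2).$$

So $F_j$ has depth at most $\sum_iL_i\le d$. Its number of leaves is at most $\prod_i(2L_i)\le d^jG/E_j$. If $j<r$, this is at most $d^{J-1}<s$. If $j=r$, it is at most $d^rw/A_r\le s$.

*Variables.* Let $F_i$ use $N_i$ variables. Then $N_1\le2C_1q^2G_1$. For $i\ge2$ we have $b_i\le C_1q^2/2\le N_{i-1}/2$, and so

$$N_i=m_i(b_i+N_{i-1})\le5N_{i-1}G_i/G_{i-1}.$$

Hence $N_j\le5^{j-1}\cdot2C_1q^2G\le5^Jh^3/2$. ■

## 3 Reproducing Kernel Hilbert Space and Margin

All kernels on $\mathbf B^n$ are normalized so that $k(\mathbf x,\mathbf x)\le1$. Then $\|g\|_\infty\le\|g\|_{\mathcal H}$ in the associated Hilbert space $\mathcal H$. Define

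$$\rho_k(s,d)=\min_{f\in\mathrm{DT}(s,d)}\ \max\big\{\|g\|_{\mathcal H}^{-1}:\ fg\ge1\text{ on }\mathbf B^n\big\},$$

where the maximum is 0 if no such $g$ exists. Every sample labelled by a tree in $\mathrm{DT}(s,d)$ is separated with at least this margin.

**Kernel** For the upper bounds we use the Gaussian kernel

$$\kappa(\mathbf x,\mathbf x')=(1+1/n)^{-\|\mathbf x-\mathbf x'\|^2}.\tag{4}$$

Up to normalization, it is the kernel $(1+\epsilon)^{\langle\mathbf z,\mathbf z'\rangle}$ of [9], with $\epsilon=1/n$ and $\mathbf z=(\mathbf x,\mathbf 1-\mathbf x)$. It does not depend on $s$ or $d$. Write $\chi_T(\mathbf x)=(-1)^{\sum_{i\in T}x_i}$.

**Lemma 6** *For the kernel $\kappa$, a polynomial $g$ of degree at most $D$ satisfies $\|g\|_{\mathcal H}^2\le2(2n+2)^D\|g\|_\infty^2$.*

**Proof** Put $\alpha=1/(2n+2)$. Expanding (4) coordinate by coordinate gives $\kappa(\mathbf x,\mathbf x')=\sum_T\mu_T\chi_T(\mathbf x)\chi_T(\mathbf x')$, where

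$$\mu_T=\alpha^{|T|}(1-\alpha)^{n-|T|}\ge\alpha^{|T|}/2 .$$

Thus $\|g\|_{\mathcal H}^2=\sum_T\hat g(T)^2/\mu_T$, and Parseval's identity gives the claim. ■

**Arbitrary kernels** The next lemma is a primal form of Sherstov's pattern matrix argument [15].

**Lemma 7** *Let $h,q,G$ be as in Theorem 5, let $n\ge5^Jh^3$, and let $k$ be any kernel. Suppose that for each $f\in\mathrm{DT}(s,d)$ there is $g\in\mathcal H$ with $fg\ge1$, $\|g\|_{\mathcal H}\le2^{(q-1)/2}$ and $\|g\|_\infty\le\Gamma$. Then $\Gamma\ge2^G/3$.*

**Proof** Since $\Gamma\ge1$, we may assume $G>1$. Let $F$ be the tree of Theorem 5, on $N$ variables. Fix all but $2N$ of the $n$ coordinates to zero, and group the rest into $N$ pairs. Let $\Phi:\mathbf B^{2N}\to\mathcal H$ be the feature map and $\hat\Phi(T)=\mathbb E_{\mathbf x}\Phi(\mathbf x)\chi_T(\mathbf x)$. By Parseval's identity, $\sum_T\|\hat\Phi(T)\|^2\le1$.

Choose $\theta=(I,\mathbf v)$ uniformly at random, where $I$ contains one coordinate from each pair and $\mathbf v\in\mathbf B^N$. The function $\mathbf x\mapsto F(\mathbf x_I\oplus\mathbf v)$ belongs to $\mathrm{DT}(s,d)$. Let $g_\theta$ be the element of $\mathcal H$ that the hypothesis provides for it. For $\mathbf z\in\mathbf B^N$ put

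$$P(\mathbf z)=\mathbb E_\theta\,\mathbb E_{\mathbf x}\big[g_\theta(\mathbf x)\mid\mathbf x_I=\mathbf z\oplus\mathbf v\big]=\mathbb E_\theta\sum_{T\subseteq I}\langle g_\theta,\hat\Phi(T)\rangle\,\chi_T(\mathbf z\oplus\mathbf v).$$

Here subsets of $I$ are identified with sets of pairs. We have $FP\ge1$ and $|P|\le\Gamma$.

Let $p$ be the part of this sum with $|T|\le q$. Apply Cauchy–Schwarz, and use the orthogonality of the characters in $\mathbf v$. Since a fixed $T$ lies in $I$ with probability at most $2^{-|T|}$,

$$|P(\mathbf z)-p(\mathbf z)|\le2^{(q-1)/2}\Big(\mathbb E_I\sum_{T\subseteq I,\,|T|>q}\|\hat\Phi(T)\|^2\Big)^{1/2}\le\frac12 .$$

So $p$ has degree at most $q$ and satisfies $\frac12\le Fp\le\Gamma+\frac12$. The gain of $F$ now gives $2^G\le2\Gamma+1\le3\Gamma$. ■

Theorem 4 and Lemma 6 give norm $2^{O(h\Lambda^4\log n)}$ together with range $2^{O(\Lambda^2w)}$, for every $h\in[h_*,\sqrt d]$. By Lemma 7, norm $2^{ch}$ for a small constant $c$ forces range $2^{\Omega(w)}/3$ for every kernel. The margin is determined at the point $h=h_*$, where $w=h$.

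For very large trees we also need a product rule. The margin of a sign matrix $M$ is

$$\rho(M)=\max\ \min_{i,j}M_{ij}\langle u_i,v_j\rangle,$$

where the maximum is over vectors of norm at most 1. Let $\gamma_2^*(M')=\max\sum_{i,j}M'_{ij}\langle u_i,v_j\rangle$, over the same vectors. Then $\rho(M)=\min_\mu\gamma_2^*(M\circ\mu)$, where $\mu$ ranges over probability distributions on the entries [11]. Moreover, $\gamma_2^*$ is multiplicative under tensor products [10]. Taking a product distribution gives

$$\rho(M^{\otimes m})\le\rho(M)^m .\tag{5}$$

**Theorem 8 (Optimal Margin)** *Let $2\le d\le n$ and $2\le s\le2^d$, and put $H=h_*(s,d)\sqrt{\log s}$.*

*(a) The kernel (4) satisfies $\rho_\kappa(s,d)\ge2^{-O(H\log^6n)}$.*

*(b) If $n\ge d^2$, every kernel satisfies $\rho_k(s,d)\le C\,2^{-cH/\log d}$, where $C,c>0$ are absolute constants.*

**Proof** Let $r_0=r_0(d)=\lceil\log\log(2d)\rceil$. Since $2^{r_0+1}-1\ge\log d$, formula (1) gives

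$$\sqrt{d/2}\le h_*\le\sqrt d\qquad\text{whenever }s\ge d^{r_0}.\tag{6}$$

(a) Suppose $s\le d^{r_0}$. Then $\Lambda^4=O(\log^5d)$. Apply Theorem 4 with $h=w=h_*$, multiply the polynomial by its range, and use Lemma 6. This gives $\log(1/\rho_\kappa)=O(h_*\log^6n)$.

Suppose $s>d^{r_0}$. Here the leafwise approximation of [7] suffices. By Lemma 2(a), the indicator of each leaf can be approximated within $1/(2s)$ in degree $O(\sqrt{d\log s})$. The signed sum $p$ of these approximations is within $1/2$ of $f$. So $g=2p$ satisfies $1\le fg\le3$, and Lemma 6 and (6) give $\log(1/\rho_\kappa)=O(H\log n)$.

(b) By increasing $C$, we may assume that $d$ exceeds any fixed constant.

Suppose $s\le d^{r_0}$, and take $h=h_*$, so that $G=q$. We have

$$5^Jh^3\le5\log^3(2d)\,d^{3/2}\le d^2\le n,$$

so Lemma 7 applies. Either $1/\rho_k>2^{(q-1)/2}$, or the hypothesis of the lemma holds with $\Gamma=1/\rho_k$. In both cases

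$$\rho_k(s,d)\le3\cdot2^{-q/2},\qquad q=\lfloor h_*/\sqrt{32C_1}\rfloor .\tag{7}$$

Since $\log s=O(\log^2d)$, this proves the claim.

Suppose $s>d^{r_0}$. Put

$$m=\Big\lfloor\frac{\log s}{r_0\log d}\Big\rfloor\ge1,\qquad d_0=\lfloor d/m\rfloor,\qquad s_0=d_0^{\,r_0(d_0)}.$$

From $s\le2^d$ we get $d_0\ge\lfloor\log d\rfloor$, so $d_0$ is also large. Let $M$ be the sign matrix whose rows are the functions in $\mathrm{DT}(s_0,d_0)$ on $d_0^2$ variables and whose columns are the inputs. The derivation of (7) did not use the condition $s\le 2^d$. Applying it and (6) to $(s_0,d_0)$ gives $\rho(M)\le2^{-\Omega(\sqrt{d_0})}$.

A row of $M^{\otimes m}$ is a product of $m$ such trees on disjoint sets of variables. It is computed by a tree with at most $s_0^m\le s$ leaves and depth at most $md_0\le d$, on $md_0^2\le d^2$ variables. By (5), $\rho_k(s,d)\le2^{-\Omega(m\sqrt{d_0})}$. Finally,

$$m\sqrt{d_0}\ge\sqrt{md/2}\ge\sqrt{\frac{d\log s}{4r_0\log d}}=\Omega\Big(\frac H{\log d}\Big).\qquad■$$

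## 4 Complexity Bounds

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ be any sample in $\mathbf B^n\times\{\pm1\}$, and let $\mathrm{err}(f)$ be the number of examples that $f$ misclassifies. For $\lambda>0$, the regularized risk of [9] is

$$\mathcal R_+[g,\lambda]=\|g\|_{\mathcal H}^2+\lambda^{-1}\sum_i\max\{0,1-y_ig(\mathbf x_i)\}^2 .$$

**Kernel Perceptron Test** The regularized perceptron starts from $\alpha=0$. As long as some $j$ satisfies

$$y_j\sum_iy_i\alpha_i\kappa(\mathbf x_i,\mathbf x_j)+\lambda\alpha_j\le0,$$

it increases $\alpha_j$ by one. Each update takes $O(mn)$ arithmetic operations.

**Theorem 9** *Let $h_*\le h\le\sqrt d$. Let $D=O(h\Lambda^4)$ and $\Gamma=2^{2\Lambda^2w}$ be the degree and range in Theorem 4. Every $f\in\mathrm{DT}(s,d)$ satisfies*

$$\min_g\mathcal R_+[g,\lambda]\le4\Gamma^2\big((2n+2)^D+\lambda^{-1}\mathrm{err}(f)\big).$$

*Consequently, if the perceptron with $\lambda=1$ has made $t$ updates, then*

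$$\mathrm{err}(f)\ge\frac t{8\Gamma^2}-(2n+2)^D .\tag{8}$$

**Proof** Let $p$ be given by Theorem 4 and put $g=\Gamma p$. Examples that $f$ classifies correctly incur no loss. Each other example incurs at most $(1+\Gamma)^2\le4\Gamma^2$. Lemma 6 gives the first claim.

The second follows from the inequality $t\le(1+\lambda)\mathcal R_+[g,\lambda]$ of [9, Theorem 3], whose short proof we recall. Put

$$\psi_i=(y_i\kappa(\mathbf x_i,\cdot),\sqrt\lambda\,e_i),\qquad\xi_i=\max\{0,1-y_ig(\mathbf x_i)\},\qquad u=(g,\xi/\sqrt\lambda).$$

Then $\langle u,\psi_i\rangle\ge1$ and $\|u\|^2=\mathcal R_+[g,\lambda]$. Each update adds 1 to some $\alpha_j$ and raises $\|\sum_i\alpha_i\psi_i\|^2$ by at most $1+\lambda$. As in Novikoff's argument [12],

$$t\le\Big\langle u,\sum_i\alpha_i\psi_i\Big\rangle\le\|u\|\sqrt{t(1+\lambda)}.\qquad■$$

**Bounds on classification error** One run gives (8) for all $s$, $d$ and $h$ at once. Taking $h=h_*$, more than $2^{O(h_*\Lambda^4\log n)}$ updates prove that no tree in $\mathrm{DT}(s,d)$ is consistent with the sample. The exact representation of [9] needs at least $\binom nd$ updates for this conclusion.

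Larger values of $h$ need more updates, but then each further update certifies more errors. Thus the smaller threshold has a price: errors are weighted by $\Gamma^2$, whereas in [9] they have constant weight.

**Irrelevant variables** The polynomial of Theorem 4 involves fewer than $s$ variables, so it has at most $s^D$ Fourier coefficients. Multiplying it by $\Gamma s^D$ and rounding the coefficients preserves its sign. At $h=h_*$ the resulting integer coefficients have total magnitude $2^{O(h_*\Lambda^5)}$, which does not depend on $n$. Expanded Winnow [8] therefore learns $\mathrm{DT}(s,d)$ with $2^{O(h_*\Lambda^5)}\log n$ mistakes, in time $n^{O(h_*\Lambda^4)}$ per example.

## 5 Discussion

Table 1 lists $\gamma$ for margin $2^{-\tilde\Theta(d^\gamma)}$ when $s=d^a$. For each integer $r\ge1$, the exponent equals $\gamma_r=(2^r-1)/(2^{r+1}-1)$ on the interval $r\le a\le r+\gamma_r$. It then rises linearly to $\gamma_{r+1}$ at $a=r+1$.

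Table 1: Margin exponents for trees of depth $d$ with $d^a$ leaves.

| $a$ | 1 | 4/3 | 3/2 | 2 | 17/7 | 3 | 4 |
|---|---|---|---|---|---|---|---|
| Upper bound from [7, 8] | 1/3 | 4/9 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| Lower bound from [1, 4] | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 |
| Theorem 8 (tight) | 1/3 | 1/3 | 5/14 | 3/7 | 3/7 | 7/15 | 15/31 |

**Normal Forms and Boosted Trees** The improvement is specific to single trees. Disjunctive normal forms with $m$ terms of width $m^2$ have sign rank $2^{\Omega(m)}$ [14]. By random projection, they have margin $2^{-\Omega(m)}$ under every kernel. Each such formula is a weighted vote of $m$ trees of depth $d=m^2$ and a constant. Hence ensembles with $O(d^{3/2})$ leaves in total already require the exponent $1/2$, while a single tree of that size requires only $5/14$.

**Conclusion** Theorem 8 settles, up to logarithmic factors in the exponent, how the margin of a decision tree depends on its number of leaves and its depth. Three limits should be kept in mind.

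- The results concern ordinary decision trees. They do not cover the more general systems of mutually exclusive monomials admitted in [9].
- The upper bound holds for all $n$, but optimality is claimed only for $n\ge d^2$, or under the condition of Lemma 7.
- The lower bound applies to kernels fixed in advance. Without noise, other algorithms learn trees in time $n^{O(\log s)}$ [6].
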